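# EXACT AND EFFICIENT INFERENCE IN CURRENT STATUS REGRESSION

Claude

*Autonomous unpublished manuscript*

We construct confidence intervals for the coefficients of a linear regression observed through current status data. Their coverage is guaranteed for every sample size, every design and every error distribution. At smooth error distributions they agree asymptotically with the efficient Wald intervals. We also determine, to second order, the largest power of a test with this guarantee, and give a test that attains it. This power falls short of the semiparametric bound by an explicit multiple of $n^{-1/3}$, a term that disappears if a bound on the roughness of the error distribution is known.

Key words: Binary choice, finite sample inference, isotonic regression, semiparametric efficiency, second order power.

AMS Subject Classification: 62G15, 62G10, 62G20.

## 1. Introduction

In current status regression, also called the binary choice model, one observes $X_i=(\Delta_i,Z_i,C_i)$ for $i=1,\dots,n$, where $\Delta_i=1\{\theta^TZ_i+\varepsilon_i\le C_i\}$ and $\theta\in\mathbb R^d$. The errors are a sample from an unknown distribution function $F$ and are independent of the *design* $(Z_i,C_i)_{i\le n}$. Given the design, the responses $\Delta_i$ are therefore independent, with

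$$\mathrm P(\Delta_i=1)=F\big(V_i(\theta)\big),\qquad V_i(\theta)=C_i-\theta^TZ_i. \tag{1.1}$$

Murphy, van der Vaart and Wellner [20] considered two ways of handling $F$: leaving it arbitrary, and treating it as smooth. For $d=1$ they obtained an efficient estimator of $\theta$ in the second way, by penalizing the likelihood with the roughness $J^2(F)=\int_DF''(u)^2\,du$ on an interval $D$. Confidence statements drawn from such a theorem are asymptotic and rest on smoothness. We ask how much is lost by insisting on statements that hold whatever $F$ may be.

Call a test of the value $\theta$ *exact* at level $\alpha$ if its rejection probability under (1.1) is at most $\alpha$ for every design and every distribution function $F$. Exact confidence bounds are defined likewise. The requirement covers discrete errors, discrete or dependent covariates, and designs that do not identify $\theta$.

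Restricting to infinitely differentiable $F$ would change nothing, since only finitely many values of $F$ enter (1.1). Monotonicity is all that can be used. If $F$ could be any function into $[0,1]$ and the $V_i(\theta)$ were distinct, an exact test would have power at most $\alpha$ against every alternative.

We show that exactness costs nothing to first order. Every linear function of $\theta$ has an exact confidence interval that is asymptotically the efficient Wald interval. To second order, exactness costs a one-sided test a number of observations proportional to $n^{2/3}$, and we identify the constant.

Both results come from one construction. We regress the index at a nearby parameter value isotonically on the index at the tested value, and use the residuals as scores. The resulting statistic has nonpositive mean under every monotone $F$. At the same time, the residuals reproduce the centred covariate in the efficient score function.

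## 2. History and Related Work

Cosslett [10] proved consistency of the maximum likelihood estimator, and Chamberlain [8] and Cosslett [11] found the information bound. Klein and Spady [19] attained the bound by kernel smoothing, and [20] by penalization. Groeneboom and Hendrickx [16] and Balabdaoui, Groeneboom and Hendrickx [3] constructed asymptotically normal estimators, including efficient ones, from score equations. Balabdaoui, Durot and Jankowski [2] studied least squares without smoothing. The distribution theory in this literature is asymptotic and assumes a smooth $F$.

Rosen and Ura [22] gave finite sample tests in the larger model where only the conditional median of the error is restricted. There the information for $\theta$ is zero [8]. Csáji and Tamás [12] gave exact confidence regions for an entire binary regression function.

The closest work that we know is that of Hore, Soloff, Barber and Samworth [17]. Conditional independence cannot be tested in general (Shah and Peters [23]), and they show that stochastic monotonicity makes it testable. Their test swaps matched pairs, has guaranteed level, and has power related to the distance of the alternative from the monotone cone. It applies to our null hypothesis, with the index as conditioning variable. We are not aware of an earlier exact procedure that has been shown to attain the information bound in (1.1) under general conditions, or of a second order bound for such procedures.

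Several ingredients are borrowed. Romano and Wolf [21] combined guaranteed coverage with asymptotic efficiency for the mean of a bounded variable. Projecting an alternative onto a convex null hypothesis underlies the Gaussian theory of Donoho [14] and Armstrong and Kolesár [1]. We remove nuisance coefficients by a preliminary confidence set, as do Berger and Boos [5] and, with efficient scores, Chaudhuri and Zivot [9]. The analysis of an isotonic fit through its level sets follows Groeneboom [15].

Second order semiparametric efficiency has been studied for estimation, for instance by Dalalyan, Golubev and Tsybakov [13]. There the second order term comes from estimating the nuisance function. Ours comes from exactness, and it is present even for tests built with full knowledge of the alternative.

## 3. Tests and Confidence Intervals

Fix $n\ge2$, $0<\alpha<1/2$, a compact parameter set $\Theta\subset\mathbb R^d$ and a compact interval $D$. Functions on $D$ are continued as constants outside $D$. Put

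$$\gamma=\alpha/(2n),\qquad \alpha'=\alpha-2\gamma,\qquad z_\alpha=\Phi^{-1}(1-\alpha),$$

where $\Phi$ is the standard normal distribution function, with density $\varphi$.

The first $m=\lfloor n^{7/11}\rfloor$ observations serve as a pilot sample. Let $L_n=4+\log n$. Let $\mathcal G_n$ consist of the nondecreasing $G:D\to[0,1]$ with $G(1-G)\ge1/L_n$ whose first three derivatives are bounded by $L_n$. Take $m^{-3/7}$-nets of minimal size in $\Theta$ and, for the supremum norm, in $\mathcal G_n$. Let $(\hat\theta,\hat F)$ minimize $\sum_{i\le m}(\Delta_i-G(V_i(\theta)))^2$ over the product of the nets, and set

$$\hat w=\frac{\hat F'}{\hat F(1-\hat F)},\qquad \hat\omega=\hat w\hat F'.$$

From now on, unless stated otherwise, $i$ ranges over $m<i\le n$.

For $\theta\in\Theta$ and $\lambda\in\mathbb R^d$ let $W_i=V_i(\theta)+\lambda^TZ_i/\sqrt n$, which is the index at $\theta-\lambda/\sqrt n$. Let $W_i^*$ be the least squares fit of the $W_i$ by a nondecreasing function of $V_i(\theta)$. Define residuals and scores by

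$$R_i=R_i(\theta,\lambda)=\sqrt n\,(W_i-W_i^*),\qquad a_i=\hat w(W_i^*)R_i .$$

Order the observations by $V_i(\theta)$, breaking ties by $i$. Write $i^-$ for the predecessor of $i$, with $\Delta_{i^-}=0$ if there is none. The *main test* of $\theta$ in direction $\lambda$ rejects if

$$\sum a_i\Delta_i>k(a):=z_{\alpha'}\bar\sigma+\frac2{\alpha'}\|a\|_\infty, \tag{3.1}$$

where

$$\bar\sigma^2=\sum a_i^2\Delta_i(1-\Delta_{i^-})+\Big(\log(1/\gamma)\sum a_i^4\Big)^{1/2}.$$

It requires one sort and one pass of the pool adjacent violators algorithm.

For confidence bounds we add $2d$ *screening tests*, one for each signed unit vector $\lambda=\pm e_j$. They reject if

$$\sum R_i\Delta_i>\Big(\tfrac12\log(2d/\gamma)\sum R_i^2\Big)^{1/2}. \tag{3.2}$$

Suppose that $b^T\theta$ is of interest, with $b\ne0$. Define a matrix $\hat I$ and a direction $\hat\lambda$ by

$$\hat I_{jl}=\frac1n\sum\hat\omega\big(V_i(\hat\theta)\big)R_i(\hat\theta,e_j)R_i(\hat\theta,e_l),\qquad \hat\lambda=\frac{z_\alpha\hat I^{-1}b}{(b^T\hat I^{-1}b)^{1/2}},$$

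with $\hat\lambda=b$ if $\hat I$ is singular. Let $\overline\psi$ be the supremum of $b^T\theta$ over all $\theta\in\Theta$ that pass the screening tests and the main test in direction $\hat\lambda$. Let $\underline\psi$ be the corresponding infimum, with direction $-\hat\lambda$.

Our first theorem needs no conditions on the design or on $F$.

**Theorem 3.1.** *The test (3.1) is exact at level $\alpha$. For every $n\ge2$, every design, every $\theta\in\Theta$ and every distribution function $F$,*

$$\mathrm P(b^T\theta>\overline\psi)\le\alpha,\qquad \mathrm P(b^T\theta<\underline\psi)\le\alpha .$$

The other theorems describe the performance at a regular point $(\theta_0,F_0)$. Write $V(\theta)=C-\theta^TZ$ and $U=V(\theta_0)$. Let $g_\theta$ be the density of $V(\theta)$, and let $h_\theta(u)=\mathrm E(Z\mid V(\theta)=u)$. At $\theta_0$ we write $g$ and $h$. We assume the following.

(A) The pairs $(Z_i,C_i)$ are i.i.d. and bounded, with $|Z|\le1$. The interior of $D$ contains the support of $V(\theta)$ for all $\theta\in\Theta$. Given $Z=z$, the variable $C$ has a density $p(\cdot\mid z)$ whose total variation is integrable with respect to the law $Q$ of $Z$.

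(B) The smallest eigenvalue of $\mathrm E\,\mathrm{Cov}(Z\mid V(\theta))$ is bounded away from zero on $\Theta$. There are $c_0,\eta_0>0$ such that, for almost every $u$, we have $g\ge c_0g(u)$ almost everywhere on one of the intervals $[u-\eta_0,u]$ and $[u,u+\eta_0]$.

(C) The point $\theta_0$ is interior to $\Theta$. On a neighbourhood of $D$, the function $F_0$ has three continuous derivatives and $f_0=F_0'$ is positive.

Apart from the choice of scale and of $D$, (A) and (B) hold if the density of $(Z,C)$ is positive and Lipschitz on a compact convex body and zero elsewhere. In that case $g$ is comparable to the volume of parallel sections, a root of which is concave by Brunn's theorem. Discrete $Z$ is also allowed.

Put $w_0=f_0/(F_0(1-F_0))$ and $\omega=w_0f_0$. The efficient score function and information [11, 20] are

$$\tilde\ell(X)=-\big(Z-h(U)\big)w_0(U)\big(\Delta-F_0(U)\big),\qquad I_0=\mathrm E\,\omega(U)\mathrm{Cov}(Z\mid U).$$

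**Theorem 3.2.** *Under (A)–(C),*

$$\overline\psi=b^T\theta_0+\frac1n\sum_{i=1}^nb^TI_0^{-1}\tilde\ell(X_i)+z_\alpha\sqrt{\frac{b^TI_0^{-1}b}{n}}+o_P(n^{-1/2}).$$

*The same holds for $\underline\psi$, with $-z_\alpha$ in place of $z_\alpha$.*

Thus the exact $1-2\alpha$ interval $[\underline\psi,\overline\psi]$ is asymptotically the efficient Wald interval, and its midpoint is an efficient estimator.

For the second order theory fix $\lambda\ne0$. We test the value $\theta_n=\theta_0+\lambda/\sqrt n$ when the truth is $(\theta_0,F_0)$. Let $\beta_n$ be the supremum of the power, averaged over the design, among all exact level $\alpha$ tests of $\theta_n$. These tests may be randomized, and may depend on $\theta_0$, $F_0$ and the law of the design. Put

$$\mu=(\lambda^TI_0\lambda)^{1/2},\qquad \kappa=\frac{M_0}{\mu}\int\omega(u)\,\mathrm{Var}(\lambda^TZ\mid U=u)^{2/3}\,g(u)^{1/3}\,du>0 .$$

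Here $M_0=\mathrm E\max_s(\mathbb B(s)-s^2/2)\approx0.996$, for a two-sided Brownian motion $\mathbb B$; see [18].

**Theorem 3.3.** *Under (A)–(C),*

$$\beta_n=\Phi(\mu-z_\alpha)-\kappa\,\varphi(\mu-z_\alpha)\,n^{-1/3}+o(n^{-1/3}).$$

*The test (3.1) of $\theta_n$ in direction $\lambda$ has power $\beta_n-O(n^{-4/11}\log^cn)$, for a constant $c$.*

The correction equals the effect on the first order bound of discarding $(2\kappa/\mu)n^{2/3}$ observations. The last theorem shows that this is precisely what a known roughness bound would save. Define $\beta_n(L)$ like $\beta_n$, but require level $\alpha$ only for distribution functions with $J(F)\le L$.

**Theorem 3.4.** *Assume (A)–(C), that $h$ has a twice continuously differentiable version on $D$, and that $L>J(F_0)$. Then, for a constant $c$,*

$$\beta_n(L)=\Phi(\mu-z_\alpha)+O(n^{-2/5}\log^cn).$$

Second order optimality is claimed for the test in the chosen direction, not for the endpoints of the interval. The upper bound in Theorem 3.3 uses the fact that exactness is conditional on the design. The constant $2/\alpha'$ in (3.1) was chosen for a short proof, and it makes the test quite conservative in moderate samples.

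The theorems are proved in order in Sections 4–7. We use the following properties of isotonic regression, in which $V_i=V_i(\theta)$ and the level sets of $i\mapsto W_i^*$ are called blocks.

**Lemma 3.5.**

(i) *The sum of the $R_i$ over $\{V_i\le v\}$ is nonnegative for every $v$, and their sum over each block is zero. In particular, $\sum R_iG(W_i^*)=0$ for every function $G$.*

(ii) *If $w\ge0$ and $G$ is nondecreasing, then $\sum w(W_i^*)R_iG(V_i)\le0$.*

(iii) *If all $|Z_i|\le1$, then $|W_i^*-V_i|\le|\lambda|/\sqrt n$ and $|R_i|\le2|\lambda|$.*

*Proof.* Part (i) is the convex minorant characterization of the fit [4]. Summation by parts within each block gives (ii). Isotonic regression preserves order, commutes with adding constants, and leaves the vector $(V_i)$ fixed. This gives (iii). □

We write $\lesssim$ for an inequality up to a constant independent of $n$. We write $\tilde O(x_n)$ for a quantity bounded by a multiple of $x_n$ times a fixed power of $\log n$. "With high probability" means outside an event of probability $O(1/n)$. Probabilities are outer where necessary, and $\|\cdot\|$ is the Euclidean norm. The inequalities of Hoeffding, Bernstein and McDiarmid are used as in [7]. In Sections 5–7, $n$ is large and $p_i=F_0(U_i)$.

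## 4. Proof of Theorem 3.1

The Berry–Esseen theorem, with the constant of Shevtsova [24], implies the following. Consider a sum of independent centred variables, each bounded by $A$, with total variance $\sigma^2$. After standardization, its distribution function is within $0.56A/\sigma$ of $\Phi$.

**Proposition 4.1.** *Let the $\Delta_i$ be independent Bernoulli variables whose means $q_i$ are nondecreasing in the order used in (3.1). For any constants $a_i$,*

$$\mathrm P\Big(\sum a_i(\Delta_i-q_i)>k(a)\Big)\le\alpha-\gamma .$$

*Proof.* Let $S$ be the sum and $\sigma^2$ its variance, and put $A=\|a\|_\infty$ and $z=z_{\alpha'}$. We may assume $\sigma>0$. We first show that

$$\mathrm P(S>z\sigma+2A/\alpha')\le\alpha'. \tag{4.1}$$

Put $x=A/\sigma$, and suppose first that $x\le\alpha'$. The probability is at most $1-\Phi(z+2x/\alpha')+0.56x$. This bound is convex in $x\ge0$, equals $\alpha'$ at $x=0$, and is at most $(e^{-2}+0.56)\alpha'$ at $x=\alpha'$. So (4.1) holds.

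Suppose next that $x>\alpha'$, and put $l=\log(1/\alpha')$. Bernstein's inequality gives $\mathrm P(S>\sigma\sqrt{2l}+Al/3)\le\alpha'$. By Jensen's inequality,

$$\alpha'=e^{-z^2/2}\int_0^\infty e^{-zy}\varphi(y)\,dy\ge\tfrac12e^{-z^2/2-z}\ge e^{-(z+3/2)^2/2}.$$

Hence $\sqrt{2l}\le z+3/2$. Since $\sigma<A/\alpha'$ and $l\le1/\alpha'$, (4.1) follows again.

Now let $T=\sum a_i^2\Delta_i(1-\Delta_{i^-})$. By monotonicity,

$$\mathrm ET=\sum a_i^2q_i(1-q_{i^-})\ge\sigma^2 .$$

Changing one response changes $T$ by at most the larger of two consecutive $a_i^2$. The squares of these bounds add up to at most $2\sum a_i^4$. McDiarmid's inequality therefore gives $\mathrm P(\bar\sigma<\sigma)\le\gamma$. Together with (4.1), this bounds the probability by $\alpha'+\gamma=\alpha-\gamma$. □

Let $\theta$ be the true value, and condition on the design and the pilot responses. Then $\hat w$, $\hat\lambda$ and the scores are constants, and the remaining responses still follow (1.1), with $q_i=F(V_i(\theta))$. Lemma 3.5 (ii) gives $\sum a_iq_i\le0$ and $\sum R_iq_i\le0$.

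By the proposition, the main test rejects with probability at most $\alpha-\gamma$. By Hoeffding's inequality, each screening test rejects with probability at most $\gamma/(2d)$. If $\theta$ passes all these tests, then $b^T\theta\le\overline\psi$. The argument for $\underline\psi$ is the same. □

## 5. Proof of Theorem 3.2

We first show that the weights and residuals approximate the two factors of the efficient score. The screening tests then confine $\theta$ to a small neighbourhood of $\theta_0$, on which the main statistic is asymptotically linear.

### 5.1. The pilot estimator

By construction, $\hat w$ and $\hat\omega$ have supremum norms and Lipschitz constants $\tilde O(1)$.

**Lemma 5.1.** *With high probability, $|\hat\theta-\theta_0|=\tilde O(n^{-3/11})$ and*

$$\frac1n\sum\big[(\hat w-w_0)^2+(\hat\omega-\omega)^2\big](U_i)=\tilde O(n^{-4/11}).$$

*Proof.* The function $F_0$ belongs to $\mathcal G_n$ for large $n$. The $\epsilon$-entropy of $\mathcal G_n$ is $O((L_n/\epsilon)^{1/3})$, by [25, Theorem 2.7.1]. So the logarithm of the number of candidates $(\theta,G)$ is $\tilde O(m^{1/7})$.

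For each candidate, the excess loss $(\Delta-G(V(\theta)))^2-(\Delta-F_0(U))^2$ is bounded by one. Its mean is $r(\theta,G)=\mathrm E(G(V(\theta))-F_0(U))^2$, and its variance is at most $4r(\theta,G)$. Some candidate has $r\lesssim m^{-6/7}$. Bernstein's inequality and a union bound give, with high probability,

$$r(\hat\theta,\hat F)=\tilde O(m^{-6/7})=\tilde O(n^{-6/11}).$$

By (B) and (C),

$$r(\theta,G)\ge\mathrm E\,\mathrm{Var}\big(F_0(U)\mid V(\theta)\big)\gtrsim|\theta-\theta_0|^2 .$$

This proves the claim for $\hat\theta$. It follows that $\phi=\hat F-F_0$ satisfies $\int\phi^2g=\tilde O(n^{-6/11})$.

Let $\eta=n^{-1/11}$. Let $I_u$ be the interval of length $\eta$ adjacent to $u$, on the side provided by (B). Taylor's theorem and the equivalence of norms on quadratic polynomials give

$$\phi'(u)^2\lesssim\eta^{-3}\int_{I_u}\phi^2+\eta^4L_n^2 .$$

Multiplying by $g(u)$, integrating and using (B), we find

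$$\int\phi'^2g\lesssim\eta^{-2}\int\phi^2g+\eta^4L_n^2=\tilde O(n^{-4/11}).$$

Both $|\hat w-w_0|$ and $|\hat\omega-\omega|$ are at most $\tilde O(1)(|\phi|+|\phi'|)$. Finally, Hoeffding's inequality given the pilot sample replaces the integrals by averages, at a cost of $\tilde O(n^{-1/2})$. □

### 5.2. The residuals

**Lemma 5.2.** *Fix $M$ and put $\rho=n^{-1/12}$. With high probability, simultaneously for all $|\lambda|\le M$ and all $\theta,\vartheta\in\Theta$ with $|\theta-\vartheta|\le n^{-1/4}$,*

$$\frac1n\sum\Big|R_i(\theta,\lambda)-\lambda^T\big(Z_i-h_\vartheta(V_i(\vartheta))\big)\Big|\lesssim\rho .$$

*The same bound holds for the average of the squares.*

*Proof.* We use the relative Vapnik–Chervonenkis inequality [6, Theorem 5.1]. For $N=n-m$ observations and a fixed VC class, with high probability, the count of every set $S$ in the class differs from $N\mathrm P(S)$ by at most a multiple of

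$$\sqrt{N\mathrm P(S)\log n}+\log n. \tag{5.1}$$

Apply it to the slabs $S=\{V(\theta)\in I\}$, with $I$ an interval, and to their intersections with coordinate half-spaces in $z$. Integrating over the half-spaces shows that (5.1) also bounds the deviation of the sum of the $Z_i$ over any slab.

Put $p_\vartheta(u\mid z)=p(u+\vartheta^Tz\mid z)$. We use the versions of $g_\vartheta$ and $h_\vartheta$ given by

$$g_\vartheta(u)=\int p_\vartheta(u\mid z)\,dQ(z),\qquad g_\vartheta(u)h_\vartheta(u)=\int z\,p_\vartheta(u\mid z)\,dQ(z),$$

with $h_\vartheta=0$ where $g_\vartheta=0$. By (A), $g_\vartheta$ is bounded uniformly in $\vartheta$.

Cover $D$ by consecutive intervals $B$ of length $\delta=n^{-1/4}=\rho^3$. Let $\operatorname{osc}(B)$ be the $Q$-integral of the oscillation of $p_\vartheta(\cdot\mid z)$ over the $3\delta$-neighbourhood of $B$. By (A), $\sum_B\operatorname{osc}(B)\lesssim1$. Call $B$ good if $\operatorname{osc}(B)\le\rho^2$ and $g_\vartheta\ge\rho$ on $B$.

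There are $O(\rho^{-2})$ intervals with $\operatorname{osc}(B)>\rho^2$, and $g_\vartheta\le2\rho$ on the other bad intervals. So the bad intervals have total probability $O(\rho)$. By (5.1) they contain $O(n\rho)$ of the points $V_i(\vartheta)$. The terms in the lemma are bounded, so it suffices to show that each remaining term is $O(\rho)$.

Let $u=V_i(\vartheta)$ lie in a good interval, and write $V_j=V_j(\theta)$. Let $I\subset[V_i-\delta,V_i+\delta]$ be an interval of length at least $\rho/\sqrt n$. The conditional density of $V(\theta)$ at $v$ is $p_\vartheta(v+(\theta-\vartheta)^Tz\mid z)$. For $S=\{V(\theta)\in I\}$ this gives

$$\mathrm P(S)=|I|\big(g_\vartheta(u)+O(\rho^2)\big),\qquad \mathrm EZ1_S=|I|\big(g_\vartheta(u)h_\vartheta(u)+O(\rho^2)\big).$$

In particular $N\mathrm P(S)\gtrsim n^{1/3}$. By (5.1), the average of the $Z_j$ with $V_j\in I$ is $h_\vartheta(u)+O(\rho)$.

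Take $I=[x,V_i+\rho/\sqrt n]$, where $x$ is the smallest $V_j$ in the block of $i$. This choice is admissible, because $V_i-x\le2M/\sqrt n$ by Lemma 3.5 (iii). Over $I$ the residuals have nonnegative sum, and $W_j^*\ge W_i^*$. So $W_i^*$ is at most the average of the $W_j$ over $I$, whence

$$W_i^*\le V_i+\big(\lambda^Th_\vartheta(u)+O(\rho)\big)/\sqrt n .$$

Using the right end of the block gives the reverse inequality. Therefore $R_i=\lambda^T(Z_i-h_\vartheta(u))+O(\rho)$. □

Apply the lemma with $\theta=\hat\theta$ and $\vartheta=\theta_0$. With Lemma 5.1 it gives, with high probability,

$$\hat I=I_0+\tilde O(\rho),\qquad \hat\lambda=\lambda_0+\tilde O(\rho),\qquad \lambda_0:=\frac{z_\alpha I_0^{-1}b}{(b^TI_0^{-1}b)^{1/2}}. \tag{5.2}$$

### 5.3. Fluctuations of the responses

In this subsection we condition on the design and the pilot sample.

**Lemma 5.3.** *Let $|\theta-\theta_0|=\tilde O(n^{-1/2})$, and let the $a_i$ be constants with $\|a\|_\infty=\tilde O(1)$ and $s^2:=\sum a_i^2p_i(1-p_i)\gtrsim n$. For any fixed $r$, outside an event of probability $O(n^{-r})$,*

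$$k(a)=z_\alpha s+\tilde O(1).$$

*Moreover, uniformly in $x$,*

$$\mathrm P\Big(\sum a_i\Delta_i>k(a)+x\Big)=\Phi\Big(\frac{\sum a_ip_i-x}{s}-z_\alpha\Big)+\tilde O(n^{-1/2}).$$

*Proof.* The $p_i$ are within $\tilde O(n^{-1/2})$ of the monotone sequence $F_0(V_i(\theta))$. Hence $\sum|p_i-p_{i^-}|=\tilde O(\sqrt n)$, and the mean of $\bar\sigma^2$ is $s^2+\tilde O(\sqrt n)$. By McDiarmid's inequality, its deviation from the mean is $\tilde O(\sqrt n)$ with the stated probability. As $z_{\alpha'}=z_\alpha+O(1/n)$, the first claim follows. The second then follows from the Berry–Esseen theorem. □

We also need bounds that are uniform in $\theta$. Fix a bounded $\lambda$, and let $a(\theta)$ be the score vector, with weight $\hat w$ or weight $1$.

The order of the $V_i(\theta)$ is determined by the signs of at most $n^2$ affine functions of $\theta$. Given the order, the blocks are determined by comparing averages of the $W_i$ over runs of consecutive observations, hence by at most $n^4$ further signs. A family of $l$ affine functions has $O(l^d)$ sign patterns. Where order and blocks are constant, $a(\theta)$ is Lipschitz with a constant polynomial in $n$.

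Thus $\Theta$ splits into polynomially many pieces, on each of which the order is constant and every $a_i(\theta)$ varies by at most $n^{-2}$. By a union bound, the first claim of Lemma 5.3 holds with high probability simultaneously over the values of $\theta$ that satisfy its hypotheses. Likewise, for any fixed vector $a^\circ$, Hoeffding's inequality gives, with high probability and for all $\theta\in\Theta$,

$$\Big|\sum\big(a_i(\theta)-a_i^\circ\big)(\Delta_i-p_i)\Big|\lesssim\big(1+\|a(\theta)-a^\circ\|\big)\sqrt{\log n}. \tag{5.3}$$

### 5.4. Localization

Given $\theta$, let $\vartheta$ be the nearest point of a fixed $n^{-1/2}$-net of $\Theta$ of polynomial size, and put $t=\vartheta-\theta_0$. For $\lambda=\pm e_j$, Lemma 3.5 gives

$$\sum R_ip_i=\sum R_i\big(F_0(U_i)-F_0(W_i^*)\big)=\sum R_i\big(F_0(U_i)-F_0(V_i(\vartheta))\big)+O(\sqrt n).$$

Replace $R_i$ by its approximation in Lemma 5.2, and apply Hoeffding's inequality at each net point. With (5.3) for $a^\circ=0$, we obtain with high probability, uniformly in $\theta$,

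$$\sum R_i\Delta_i=(n-m)\lambda^T\Gamma(\vartheta)+O\big(n\rho|t|+\sqrt{n\log n}\big),$$

where $\Gamma(\vartheta)=\mathrm E\,\mathrm{Cov}(Z,F_0(U)\mid V(\vartheta))$.

Since $U=V(\vartheta)+t^TZ$,

$$t^T\Gamma(\vartheta)\ge\big(\min_Df_0\big)\,\mathrm E\,\mathrm{Var}\big(t^TZ\mid V(\vartheta)\big)\gtrsim|t|^2 .$$

So $\lambda^T\Gamma(\vartheta)\gtrsim|t|$ for one of the $2d$ directions. The thresholds in (3.2) are $O(\sqrt{n\log n})$. Hence, with high probability, the screening tests reject every $\theta$ with $\sqrt n|\theta-\theta_0|>\log n$.

### 5.5. Local expansion

Let $\theta=\theta_0+u/\sqrt n$ with $|u|\le\log n$, and consider the main test in direction $\hat\lambda$. Put $a_i^\circ=w_0(U_i)\lambda_0^T(Z_i-h(U_i))$. Lemmas 5.1 and 5.2 and (5.2) give $\|a(\theta)-a^\circ\|^2=\tilde O(n\rho)$, with high probability and uniformly in $u$. By (5.3),

$$\frac1{\sqrt n}\sum a_i(\Delta_i-p_i)=-\lambda_0^T\xi_n+o_P(1),\qquad \xi_n=\frac1{\sqrt n}\sum_{i=1}^n\tilde\ell(X_i).$$

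For the mean, Lemma 3.5 (i) gives $\sum a_ip_i=\sum a_i(F_0(U_i)-F_0(W_i^*))$. Also $\sqrt n(U_i-W_i^*)=(u-\hat\lambda)^TZ_i+R_i$. Taylor's theorem and the same approximations give

$$\begin{aligned}\frac1{\sqrt n}\sum a_ip_i&=\frac1n\sum a_i^\circ f_0(U_i)\big(u^TZ_i-\lambda_0^Th(U_i)\big)+\tilde O(\sqrt\rho)\\&=\lambda_0^TI_0u+o_P(1).\end{aligned}$$

By Section 5.3, $k(a)/\sqrt n$ converges in probability to $z_\alpha(\lambda_0^TI_0\lambda_0)^{1/2}=\lambda_0^TI_0\lambda_0$. All remainders are uniform in $u$. With $u_n=I_0^{-1}\xi_n+\lambda_0$ we conclude that

$$\frac1{\sqrt n}\Big(\sum a_i\Delta_i-k(a)\Big)=\frac{z_\alpha\,b^T(u-u_n)}{(b^TI_0^{-1}b)^{1/2}}+o_P(1). \tag{5.4}$$

The same calculation with weight $1$ shows that the screening statistics are $O_P(\sqrt n)$, uniformly over bounded $u$. Their thresholds there are $\gtrsim\sqrt{n\log n}$, by Lemma 5.2 and (B).

Fix $\epsilon>0$. With probability tending to one, Section 5.4 and (5.4) exclude every $u$ with $b^Tu>b^Tu_n+\epsilon$, while the point $u=u_n-\epsilon b$ passes all the tests. Hence $\sqrt n(\overline\psi-b^T\theta_0)=b^Tu_n+o_P(1)$, as asserted. Replacing $b$ by $-b$ gives the result for $\underline\psi$. □

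## 6. Proof of Theorem 3.3

Now $\theta=\theta_n$, so that $W_i=U_i$. Write $V_i=V_i(\theta_n)$, $Y_i=\lambda^TZ_i$, $K=|\lambda|$ and $\tau=n^{-1/2}$. Let $U_i^*$ be the isotonic fit of the $U_i$ on the $V_i$, computed from all $n$ observations, and put

$$\Lambda_n^2=\sum_{i=1}^n\omega(U_i)(U_i-U_i^*)^2 .$$

Define $\Lambda_n'$ in the same way from the last $n-m$ observations. These quantities measure the distance from the truth to the null hypothesis. We expand them, show that they limit the power of every exact test, and show that (3.1) attains the limit.

### 6.1. The distance to the null hypothesis

**Proposition 6.1.** *We have $\Lambda_n^2-\Lambda_n'^2=O(n^{-4/11})$. There are constants $\epsilon_n\to0$ such that, with high probability,*

$$\big|\Lambda_n^2-\mu^2+2\mu\kappa n^{-1/3}\big|\le\epsilon_nn^{-1/3}.$$

*Proof.* All $n$ observations are used here.

*Decomposition by levels.* Fix $t\in D$ and let $S_t=\{i:U_i^*>t\}$. For any set $S=\{i:V_i>v\}$, Lemma 3.5 (i) gives

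$$\sum_S(U_i-t)\le\sum_S(U_i^*-t)\le\sum_{S_t}(U_i^*-t)=\sum_{S_t}(U_i-t).$$

By Lemma 3.5 (iii), $S_t$ is itself such a set, with $v=t-\tau y$ for some $|y|\le K$. Put

$$x_i=(U_i-t)/\tau,\qquad \chi_y(x,Y)=x\big(1\{x>0\}-1\{x>Y-y\}\big).$$

The maximizing property of $S_t$ then reads

$$\sum_i(U_i-t)\big(1\{U_i>t\}-1\{U_i^*>t\}\big)=\tau H_t,\qquad H_t:=\min_{|y|\le K}\sum_i\chi_y(x_i,Y_i).$$

The $i$th term on the left is nonnegative. It vanishes unless $t$ lies between $U_i$ and $U_i^*$, and its integral over $t$ is $(U_i-U_i^*)^2/2$. Since $\omega$ is Lipschitz,

$$\Lambda_n^2=2\tau\int_D\omega(t)H_t\,dt+O(\tau). \tag{6.1}$$

We have $0\le\chi_y\le2K$, and $\chi_y=0$ for $|x|>2K$. So adding or removing one observation changes the integral term in (6.1) by $O(1/n)$. This proves the first claim. By McDiarmid's inequality, that term is within $\tilde O(\tau)$ of its mean with high probability. It remains to calculate the mean.

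*Poisson approximation.* The points $(x_i,Z_i)$ with $|x_i|\le2K$ have intensity $\sqrt n\,p_{\theta_0}(t+\tau x\mid z)\,dx\,dQ(z)$. Each observation falls in this strip with probability $O(\tau)$. The points can therefore be coupled with a Poisson process of the same intensity so that the expected number of unmatched points is $O(n\tau^2)=O(1)$.

Next replace the intensity by $\sqrt n\,p_{\theta_0}(t\mid z)\,dx\,dQ(z)$. The expected number of further unmatched points is the $L_1$-distance between the intensities. By (A), its integral over $t$ is $O(\sqrt n\tau)=O(1)$.

Each unmatched point changes $H_t$ by at most $2K$. So, with an error $O(\tau)$ in the mean of (6.1), we may calculate $H_t$ from a Poisson process of points $(x_i,Y_i)$ with intensity $r\,dx\,d\nu(Y)$. Here $r=\sqrt n\,g(t)$, and $\nu$ is the law of $Y$ given $U=t$. We may let $x$ range over the whole line, because the added points contribute nothing.

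*The Poisson problem.* Suppose $g(t)>0$, and let $\bar y$ and $\sigma^2$ be the mean and variance of $\nu$. Direct integration gives $\mathrm E\sum\chi_{\bar y}(x_i,Y_i)=r\sigma^2/2$. Hence

$$\mathrm EH_t=\tfrac12r\sigma^2-\mathrm E\max_{|\bar y+\eta|\le K}\Xi(\eta),\qquad \Xi(\eta)=\sum_i(\chi_{\bar y}-\chi_{\bar y+\eta})(x_i,Y_i). \tag{6.2}$$

Put $\eta_i=Y_i-\bar y-x_i$. The points $(\eta_i,Y_i)$ again form a Poisson process with intensity $r\,d\eta\,d\nu(Y)$. For $\eta\ge0$,

$$\Xi(\eta)=\sum_{0\le\eta_i<\eta}(Y_i-\bar y-\eta_i),$$

and for $\eta<0$ it is minus the corresponding sum over $\eta\le\eta_i<0$.

The rescaled process $\Xi_r(s)=r^{-1/3}\Xi(r^{-1/3}s)$ thus has independent increments and mean $-s^2/2$. Its variance is $\sigma^2|s|+r^{-2/3}|s|^3/3$. In the range of the maximum, this variance is $O(|s|)$ and the jumps are $O(r^{-1/3})$. By the functional central limit theorem, as $r\to\infty$, the process converges in distribution on compacta to $\sigma\mathbb B(s)-s^2/2$.

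Let $A_j$ be the supremum of $|\Xi_r-\mathrm E\Xi_r|$ over the admissible $|s|\le2^{j+1}$. Doob's inequality gives $\mathrm EA_j^2\lesssim2^j$, uniformly in $r$ and $t$. On $2^j\le|s|\le2^{j+1}$ the positive part of $\Xi_r$ is at most $(A_j-4^j/2)_+$, whose mean is $\lesssim4^{-j}\mathrm EA_j^2\lesssim2^{-j}$.

Consequently $\mathrm E\max\Xi_r$ is bounded uniformly in $r$ and $t$, and as $r\to\infty$ it converges to

$$\mathrm E\max_s\big(\sigma\mathbb B(s)-s^2/2\big)=M_0\sigma^{4/3}.$$

Here we used that $|\bar y|<K$ when $\sigma>0$, so that the admissible range of $s$ increases to the whole line. When $\sigma=0$ the limit is zero whatever the range.

Insert this in (6.2) and (6.1), writing $\sigma=\sigma(t)$. By dominated convergence,

$$\mathrm E\Lambda_n^2=\int\omega\sigma^2g-2M_0n^{-1/3}\int\omega\,\sigma^{4/3}g^{1/3}+o(n^{-1/3}).$$

The first term is $\mu^2$ and the second is $-2\mu\kappa n^{-1/3}$. □

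### 6.2. The upper bound

**Lemma 6.2.** *Fix the design. Let $\max_{i\le n}|U_i-U_i'|=O(\tau)$, and suppose that $\Lambda^2=\sum_{i=1}^n\omega(U_i)(U_i-U_i')^2\gtrsim1$. If a test has level $\alpha$ under the success probabilities $q_i=F_0(U_i')$, then its power under the $p_i$ is at most $\Phi(\Lambda-z_\alpha)+O(\tau)$.*

*Proof.* By the Neyman–Pearson lemma, the best test rejects for large values of $\sum_{i\le n}c_i\Delta_i$, where

$$c_i=\log\frac{p_i(1-q_i)}{q_i(1-p_i)}=w_0(U_i)(U_i-U_i')\big(1+O(\tau)\big).$$

The variance of this sum under either hypothesis is $\Lambda^2(1+O(\tau))$. So is the difference of its two means. Also $\Lambda=O(1)$ and $\max|c_i|=O(\tau)$. Apply the Berry–Esseen theorem under $q$ to bound the critical value from below, and then under $p$ to bound the power. □

The numbers $F_0(U_i^*)$ are a nondecreasing function of the $V_i$. They therefore equal $G(V_i)$ for some distribution function $G$, which depends on the design. An exact test has level $\alpha$ under $(\theta_n,G)$ at this design. The lemma and Proposition 6.1 give

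$$\beta_n\le\mathrm E\,\Phi(\Lambda_n-z_\alpha)+O(\tau). \tag{6.3}$$

### 6.3. Attainment

We return to sums over $i>m$. For functions on $D$ define

$$\langle w_1,w_2\rangle_n=\frac1n\sum w_1(U_i)w_2(U_i)\,p_i(1-p_i)R_i^2,$$

with seminorm $\|\cdot\|_n$. Then $\|w_0\|_n=\Lambda_n'$. By Lemma 5.1, $\|\hat w-w_0\|_n^2=\tilde O(n^{-4/11})$ with high probability.

Since $U_i-W_i^*=\tau R_i$, Lemma 3.5 (i) and Taylor's theorem give

$$\tau\sum a_ip_i=\langle\hat w,w_0\rangle_n+\tilde O(\tau),\qquad \tau^2\sum a_i^2p_i(1-p_i)=\|\hat w\|_n^2+\tilde O(\tau).$$

The ratio $\langle\hat w,w_0\rangle_n/\|\hat w\|_n$ is the length of the projection of $w_0$ on $\hat w$. By Pythagoras' theorem it equals $\Lambda_n'-O(\|\hat w-w_0\|_n^2)$. By Lemma 5.3 and Proposition 6.1, the power of (3.1) is therefore

$$\mathrm E\,\Phi(\Lambda_n'-z_\alpha)+\tilde O(n^{-4/11})=\mathrm E\,\Phi(\Lambda_n-z_\alpha)+\tilde O(n^{-4/11}).$$

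The test is exact, so this is also a lower bound for $\beta_n$. Comparison with (6.3) proves the second assertion of the theorem. The first follows because, by Proposition 6.1, $\Lambda_n=\mu-\kappa n^{-1/3}+o(n^{-1/3})$ with high probability. □

## 7. Proof of Theorem 3.4

We keep the notation $V_i$, $Y_i$, $K$ and $\tau$ of Section 6. All sums are over $1\le i\le n$.

### 7.1. The upper bound

On $D$ put $G(v)=F_0(v+\tau\lambda^Th(v))$, which is the least favourable path used in [20]. For large $n$ it extends to a distribution function with $J(G)\le L$.

Apply Lemma 6.2 with $U_i'=V_i+\tau\lambda^Th(V_i)$. Since $U_i-U_i'=\tau\lambda^T(Z_i-h(U_i))+O(\tau^2)$, we have $\Lambda^2=\mu^2+\tilde O(\tau)$ with high probability. Hence $\beta_n(L)\le\Phi(\mu-z_\alpha)+\tilde O(\tau)$.

### 7.2. The lower bound

Cut $D$ into $O(1/\delta)$ intervals of length at most $\delta=n^{-3/5}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the vectors $(\phi(V_i))$ with $\phi$ affine on each interval. For a bounded function $w$, let $\zeta(w)$ be the vector with coordinates $w(V_i)\lambda^T(Z_i-h_{\theta_n}(V_i))$. We use the scores

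$$a=\zeta(w_0)-\Pi\zeta(w_0).$$

If $J(F)\le L$, then on each interval $F$ is within $L\delta^{3/2}$ of an affine function. Hence

$$\Big|\sum a_iF(V_i)\Big|\le x:=L\delta^{3/2}\sum|a_i|. \tag{7.1}$$

Reject if all $V_i$ lie in $D$ and $\sum a_i\Delta_i>k(a)+x$. By Proposition 4.1, this test has level $\alpha$ for every design and every distribution function with $J(F)\le L$. Under (A), $\sum|a_i|\le\sqrt n\|\zeta(w_0)\|\lesssim n$, so that $x=O(n^{1/10})$.

Given the $V_i$, the coordinates of $\zeta(w)$ are independent, centred and bounded. Also $\sum_j\Pi_{ij}^2=\Pi_{ii}\le1$, and the trace of $\Pi$ is $O(n^{3/5})$. For $w=w_0$ and $w=f_0$, Hoeffding's inequality gives $|(\Pi\zeta(w))_i|\lesssim(\Pi_{ii}\log n)^{1/2}$ for all $i$, with high probability. Therefore

$$\|a\|_\infty=\tilde O(1),\qquad \|\Pi\zeta(w)\|^2=\tilde O(n^{3/5}). \tag{7.2}$$

By Taylor's theorem,

$$p_i=F_0(V_i)+\tau\zeta_i(f_0)+\tau y_i+O(\tau^2),\qquad y_i=f_0(V_i)\lambda^Th_{\theta_n}(V_i).$$

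Another application of Hoeffding's inequality gives $a^Ty=\zeta(w_0)^T(y-\Pi y)=\tilde O(\sqrt n)$ with high probability. Use (7.1) for $F_0$, the bounds (7.2), and the identity $w_0F_0(1-F_0)=f_0$. They show that both $\tau\sum a_ip_i$ and $\tau^2\sum a_i^2p_i(1-p_i)$ equal

$$\frac1n\zeta(w_0)^T\zeta(f_0)+\tilde O(n^{-2/5}).$$

With high probability, the first term is within $\tilde O(\tau)$ of its mean, which is

$$\min_{|\phi|\le K}\mathrm E\,\omega(V)\big(Y-\phi(V)\big)^2 .$$

By (A), the laws of $(V,Z)$ and $(U,Z)$ are at total variation distance $O(\tau)$. So this minimum is $\mu^2+O(\tau)$. Lemma 5.3 now shows that the power of the test is $\Phi(\mu-z_\alpha)+\tilde O(n^{-2/5})$. □
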